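# THE LIFELONG PRICE OF NOT FORGETTING: A COVERING-BASED REDUCTION TO TWO TASKS FOR FINITE DRIFT FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual forecaster is often tested on one transition, from past data to future data, and then deployed through many. We ask what the memory needed for one transition implies about the memory needed for all of them. Fix any known family of drifts with at most $n$ possible regimes. A task is an arbitrary set of exactly observed regimes, all tasks come from one member of the family, and the forecaster must stay accurate on every regime it has seen. We prove that a randomized learner handling two tasks with $m$ bits, where $\log n\le m\le n$, yields a deterministic learner handling $T$ tasks with $2^{O(\sqrt{\log n\log m})}\log^4T$ bits and at most twice the Wasserstein error. The exponent is optimal up to a constant factor when $(\log n)^6\le m\le n^c$, for an absolute constant $c>0$. For exact recall, we also show that a combinatorial covering exponent determines two-task memory up to polylogarithmic factors. It therefore decides which families can be learned over polynomially many tasks with $n^{o(1)}$ bits. The main tool is a one-pass covering algorithm that needs no triangle inequality and no mergeable summaries. All results count stored bits and leave computation unrestricted.

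## 1 INTRODUCTION

How much memory does a given kind of drift cost a forecaster that must not forget? Anonymous (2027) bound this cost by covering the regimes and freezing one expert per center. Their bound has a matching exponent on one class of Lipschitz translations, over a limited range of budgets. That lower bound holds even for an encoder that sees the whole drift at once, so it measures the size of the model. For a family with more structure, the model may be tiny and the covering bound very loose. The cost of meeting the regimes *one after another* is then undetermined.

Most available evidence about this cost concerns a single transition. The experiments of Anonymous (2027) train on a past segment and continue on a future one. The one-pass lower bound of Chen et al. (2022) also cuts the stream once. A lifelong learner faces a harder problem: it must repeatedly summarize its own summaries, without the data behind them. It is not clear that success on two tasks should imply anything about success on many.

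We determine how large this gap can be. In the worst case, the logarithm of lifelong memory is proportional to the geometric mean of $\log m$ and $\log n$, where $m$ is two-task memory and $n$ is the number of possible regimes.

Our contributions, all for finite, known families with exactly observed regimes, are:

- **A reduction from many tasks to two** (Theorem 1). It applies to every such family, treats the two-task learner as a black box, and removes its randomness. The error at most doubles.
- **A family matching the exponent** (Theorem 2). In one case, two tasks cost $O(\log^3T)$ bits while $T+1$ tasks cost $\Omega(T)$ bits.
- **A covering characterization for exact recall** (Theorem 3 and Corollary 1). It identifies the families whose lifelong memory is subpolynomial in $n$.
- **A general one-pass covering theorem** (Theorem 4). Any offline rule that covers a set by a briefly described region can be run on a stream, even though covers of covers need not be valid.

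## 2 RELATED WORK

**Memory in continual learning.** Knoblauch et al. (2020) argue that optimal continual learning needs perfect memory. A recent audit of that work derives lower bounds from families of separated histories (arXiv:2612.28835). Dagan et al. (2019) prove space lower bounds for streaming linear prediction. Our closest antecedent is Chen et al. (2022), who construct classes for which even improper PAC learners need memory linear in the number of tasks. Their proof has two data holders and a tester. We study arbitrary finite families, and we quantify how much an argument with only two data holders can miss. The last task in our lower bound reuses their gadget, which hides one point among oppositely labeled ones.

**Streaming summaries.** The doubling algorithm (Charikar et al., 2004) controls repeated merges with the triangle inequality. Merge-and-reduce schemes (Bentley & Saxe, 1980; Agarwal et al., 2004) need summaries that compose. We borrow their dyadic schedule, but neither property is available here. Woodruff & Yang (2019) separate one-way communication with few and with many players for other problems.

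**Theoretical tools.** We use seed reduction (Newman, 1991), the halving algorithm (Littlestone, 1988), $\varepsilon$-nets (Haussler & Welzl, 1987), and sampling in the style of Clarkson (1995). Lemma 3 is the distributional-stability argument of Drucker (2015), in essentially the form given by Dell (2016). Our stars adapt the star number of Hanneke & Yang (2015). The new ingredients are the covering algorithm, the reduction built on it, and the hard family.

## 3 METHOD

Section 3.1 fixes the model. Sections 3.2 and 3.3 give the two sides of the memory law, Section 3.4 gives the characterization, and Section 3.5 states the covering theorem. All proofs are in the appendices.

### 3.1 PROBLEM SETUP

A *drift family* $\mathcal F$ is a finite set of maps $f:\mathcal C\to\mathcal P_2(\mathbb R^d)$ on a finite condition set $\mathcal C$. A *regime* is a pair $(c,f(c))$ with $f\in\mathcal F$. Let $\mathcal Z$ be the set of all regimes, and assume $|\mathcal Z|\le n$ with $n\ge4$. We identify each $f$ with its graph. A set of regimes is *realizable* if some $f$ contains it.

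A learner receives tasks $S_1,\dots,S_T\subseteq f$ for an unknown $f\in\mathcal F$. It updates a state

$$\sigma_t=A_t(\sigma_{t-1},S_t,\omega)\in\{0,1\}^M,$$

where $\sigma_0$ is fixed and the random seed $\omega$ is free. The pair $(\sigma_T,\omega)$ determines a *predictor* $\hat p:\mathcal C\to\mathcal P_2(\mathbb R^d)$, which need not belong to $\mathcal F$. Task identities are not supplied at test time. Thus $M$ counts experts, routers and replay data together.

A predictor *serves* $(c,\mu)$ if $W_2(\hat p(c),\mu)\le\varepsilon$. A learner has *error $\varepsilon$* if, for every $f$ and every task sequence in $f$, its predictor serves all of $S_1\cup\dots\cup S_T$ with probability at least $2/3$. Let $M_T(\mathcal F,\varepsilon)$ be the least memory of such a learner. Padding with empty tasks gives $M_2\le M_T$ for $T\ge2$.

*Exact recall* means $\varepsilon=0$. The upper bounds use only that $W_2$ is a metric, so they also apply to classification.

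### 3.2 FROM TWO TASKS TO MANY

**Theorem 1 (Lifelong certificate).** *Suppose $M_2(\mathcal F,\varepsilon)\le m$ for an integer $m$ with $\log n\le m\le n$. For every $T\ge2$, there is a deterministic $T$-task learner with*

$$2^{O\left(\sqrt{\log n\,\log m}\right)}\log^4T \tag{1}$$

*bits whose error, after every task, is at most $2\varepsilon$ on every regime seen so far. The implied constant is absolute.*

The learner reads one regime at a time, although the two-task learner may inspect each task as a whole. Being deterministic, it also tolerates adaptively chosen tasks. At $\varepsilon=0$, its forecasts for past regimes never change.

### 3.3 A MATCHING FAMILY

**Theorem 2 (Two tasks can be much cheaper than many).** *Let $b\ge2$ and $h\ge1$ be integers, and put $T=b^h$. There is a family with $b^{O(h^2)}$ regimes, whose laws are integer translates of one law on $\mathbb R$, such that*

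$$M_2(\mathcal F,0)=O(h^3b^2\log b),\qquad M_{T+1}(\mathcal F,\varepsilon)>T/10-5\quad\text{for every }\varepsilon<1/2.$$

*Consequently, there is $c>0$ such that, for all large $n$ and all $(\log n)^6\le m\le n^c$, some family with at most $n$ regimes satisfies*

$$M_2(\mathcal F,0)\le m,\qquad M_n(\mathcal F,\varepsilon)\ge2^{c\sqrt{\log n\,\log m}}\quad\text{for every }\varepsilon<1/2. \tag{2}$$

The two-task learner here is deterministic, and the lower bound allows randomization. Taking $b=2$ shows that no polynomial in $m$, $\log n$ and $\log T$ can replace (1).

### 3.4 A COVERING CHARACTERIZATION

For exact recall, the relevant covering problem concerns histories. A summary of a history can record that certain regimes $R$ occurred and that nothing outside a region $P$ occurred. This summary is useful if later data cannot contradict $P$ in many independent ways.

**Definition 1 (Patch covering exponent).** Two regimes are *rivals* if they have the same condition and different laws. A *patch* is a pair $R\subseteq P$ of realizable sets. It *covers* $S$ if $R\subseteq S\subseteq P$. A set $\Sigma$ is a *star* against the patch if:

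- $R\cup\Sigma$ is realizable;
- each $w\in\Sigma$ has a rival $z\in P$ for which $R\cup(\Sigma\setminus\{w\})\cup\{z\}$ is realizable.

Let $\kappa(\mathcal F)$ be the least integer $s\ge1$ such that all realizable sets are covered by at most $2^s$ patches, none having a star of size greater than $s$.

**Theorem 3 (Two-task memory is a covering exponent).** *For every drift family,*

$$M_2(\mathcal F,0)=O\big(\kappa(\mathcal F)\log^2n\big),\qquad \kappa(\mathcal F)=O\big((M_2(\mathcal F,0)+\log n)\log^2n\big).$$

**Corollary 1 (Subpolynomial lifelong memory).** *Let $\mathcal F_n$ have at most $n$ regimes, and let $2\le T_n\le2^{n^{o(1)}}$. Then*

$$M_{T_n}(\mathcal F_n,0)\le n^{o(1)}\iff M_2(\mathcal F_n,0)\le n^{o(1)}\iff\kappa(\mathcal F_n)\le n^{o(1)}.$$

*For fixed $\alpha\in(0,1)$, if $M_2(\mathcal F_n,0)\le n^\alpha$, then $M_{T_n}(\mathcal F_n,0)\le n^{O(\sqrt\alpha)+o(1)}$. For every sufficiently small $\alpha$, some such families need $n^{\Omega(\sqrt\alpha)}$ bits at $T_n=n$.*

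This follows directly from Theorems 1–3. In particular, whenever exact recall over polynomially many tasks requires memory polynomial in $n$, two tasks already require it, possibly with a smaller exponent.

### 3.5 ONE-PASS COVERING WITHOUT MERGEABILITY

Let $\mathcal G$ be a known set of at most $2^\beta$ *keys*, where $\beta\ge\log n$ is an integer. Each key names a subset of $\mathcal Z$, and we use the same symbol for both.

**Theorem 4 (One-pass covering).** *Consider a stream of at most $L\ge2$ elements of $\mathcal Z$. Suppose a known rule assigns to every set $U$ of stream elements a key $\gamma(U)\supseteq U$. A deterministic algorithm with*

$$O\!\left(\beta^6\,2^{4\sqrt{\log n\,\log(\beta+1)}}\log^2L\right)$$

*bits maintains a list of keys covering everything read so far. Every listed key equals $\gamma(U)$ for a set $U$ of elements actually read.*

The last sentence is the difficulty. A key contains unobserved elements, so applying $\gamma$ to a union of old keys is forbidden. Applying it to a sample of the data can lose rare observed elements.

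The algorithm keeps a sample of real elements for each block, along with *probes* from the region still entrusted to that block. New samples are chosen against the old probes. A counting argument then shows that few blocks can resist being covered by keys built from real samples.

## 4 LIMITATIONS

The family is finite and known, the laws are observed exactly, and accuracy is required on each past regime. Theorem 1 assumes success on all realizable pairs of tasks. Good average performance on one empirical split does not establish that assumption.

The results are information-theoretic, and we run no experiments. Time, scratch space and the description of $\mathcal F$ are uncharged. The learner rewrites part of its state, so it is not a pure freeze-and-grow scheme.

The constants in the exponents of (1) and (2) differ. Bound (1) improves on the trivial $n$ bits only when $m$ is below a small power of $n$. We do not show that the factor $\log^4T$ or the doubling of the error is necessary. The hard family uses many distinct laws, and we leave open whether the gap is smaller for binary labels.

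## 5 CONCLUSION

For finite drift families, the memory needed for one transition controls the memory needed for many, and the worst-case exponent has order $\sqrt{\log n\log m}$ in the range we match. For exact recall, a covering of histories by patches decides whether subpolynomial memory suffices. The main remaining questions are efficient implementations and an extension to laws observed through finite samples.

## A CONVENTIONS AND STANDARD FACTS

We write $\log$ for the base-two logarithm and measure information in nats. Update maps are extended arbitrarily to unrealizable inputs. When an object is shown to exist, an algorithm selects it by a fixed rule. We use three standard facts.

- **Hoeffding.** The mean of $r$ independent $[0,1]$ variables falls at least $\delta$ below its expectation with probability at most $e^{-2r\delta^2}$.
- **Pinsker.** $\mathrm{KL}(P\|Q)\ge2\,\mathrm{TV}(P,Q)^2$.
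- **Superadditivity.** For independent $X_1,\dots,X_r$, we have $\sum_iI(X_i;Y)\le I(X_1,\dots,X_r;Y)$.

## B PROOF OF THEOREM 4 (ONE-PASS COVERING)

**Parameters.** Put

$$\ell=\beta+1,\qquad\lambda=\sqrt{\log n\log\ell},\qquad\Lambda=\lceil2^\lambda\rceil,\qquad H=\lfloor\log n/\log\Lambda\rfloor,$$

$$B=\ell^{H+1},\qquad p=\Lambda\beta,\qquad\eta=\frac1{2Bp},\qquad D=\lceil\log(L+1)\rceil.$$

Then $\Lambda^{H+1}>n$ and $B\le\ell2^\lambda$.

**Probes.** A *probe* of a nonempty set $E\subseteq\mathcal Z$ is a set $V\subseteq E$ of size at most $p$ such that, for every key $g$,

$$V\subseteq g\quad\Longrightarrow\quad|E\setminus g|\le|E|/\Lambda. \tag{3}$$

Probes exist, because $p$ uniform draws from $E$ fail with probability at most $2^\beta(1-1/\Lambda)^p<1$.

**Intervals.** For $0\le j\le D$, level $j$ partitions the times $1,\dots,2^D$ into intervals of length $2^j$. An interval opens before its first element is read and closes after its last. The top interval never closes, since $2^D>L$.

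Each interval $I$ has a *sample* $U_I$ of elements read during $I$, and an *inbox* of keys. Once closed, it also has a *residual* $E_I\subseteq\mathcal Z$, which can shrink through operations called *cuts*. A closed interval is *live* if its residual is nonempty, and it then carries a probe $V_I$ of that residual. Other closed intervals are erased.

The *configuration* of a level lists its live intervals, their samples and probes, and the times of their last cuts.

**Chains and cells.** A key $g$ *matches* a live interval $J$ if $U_J\subseteq g$ and $V_J\not\subseteq g$. A *chain* in a configuration is a sequence of its intervals $J_1<\dots<J_k$ such that, for each $i<k$, the interval $J_i$ has not been cut since $J_{i+1}$ opened.

Let $w_k(g)$ count the chains of length $k$ all of whose members are matched by $g$. Set $w_0(g)=1$ and $\Phi_k=\sum_gw_k(g)$.

On opening, $I$ stores the current configuration of its level as its *snapshot*. Write $w_k^I$ and $\Phi_k^I$ for the quantities computed from that snapshot. The *cell* of $I$ is

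$$C_I=\Big\{x\in\mathcal Z:\ \sum_{g:\ U_I\subseteq g,\ x\notin g}w_k^I(g)\le\eta\,\Phi_k^I\ \text{ for all }0\le k<\ell\Big\}. \tag{4}$$

The cell contains $U_I$ and can only grow as $U_I$ grows.

**The procedure.** On reading $x$ at time $t$:

1. Open the intervals beginning at $t$, with empty samples and inboxes.
2. For every open $I$ with $x\notin C_I$, add $x$ to $U_I$. Put $\gamma(\{x\})$ in the inbox of $\{t\}$.
3. Process the intervals ending at $t$ in increasing order of level. For each such $I$:
   - Close $I$. Let $E_I$ be the intersection of $C_I$ with the union of its inbox, and choose a probe if $E_I\ne\varnothing$.
   - Compute $g=\gamma(\bigcup_JU_J)$, where $J$ ranges over the live intervals of this level.
   - If $V_J\subseteq g$ for some such $J$, *cut* $J$. This means replacing $E_J$ by $E_J\setminus g$, choosing a new probe if the result is nonempty, and adding $g$ to the inbox of the smallest open interval containing $J$.
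   - Recompute $g$ and repeat until no cut applies.

The output consists of the inboxes of all open or live intervals.

By (3), an interval cut $H+1$ times has empty residual, so the loop terminates. **On termination, one key matches every live interval of that level.**

**Lemma 1 (Coverage).** *The output covers every element read, and each output key is $\gamma(U)$ for a set $U$ of elements read.*

*Proof.* The second claim holds by construction. For the first, consider $x$ read at time $t$. We show that $x$ always lies in an inbox key of an open interval containing $t$, or in the residual of a live interval containing $t$.

Step 2 establishes this, and also ensures $x\in C_I$ for every $I\ni t$. Closing such an interval therefore moves $x$ from its inbox keys into its residual. If a cut removes $x$ from that residual, the cutting key contains $x$ and enters the inbox of an open interval containing $t$. Finally, every residual lies in the union of its own inbox. □

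**Lemma 2 (Few live intervals).** *Whenever the cutting loop at a level terminates, that level has fewer than $B$ live intervals.*

*Proof.* Fix a level. Let configuration $r$ be its configuration after its $r$-th interval has been processed, and let configuration $0$ be empty. The snapshot of interval $r+1$ is configuration $r$. Assume the lemma before $r$. Then all configurations up to and including $r$ have at most $B$ intervals.

*Step 1: none of these configurations has a chain of length $\ell$.* Take $1\le k\le\ell$ and a chain of length $k$ ending in $J$. Its first $k-1$ members have not been cut since $J$ opened. They therefore form a chain in the snapshot of $J$, with the same samples and probes.

A key matching $J$ contains $U_J$ and omits some $x\in V_J\subseteq C_J$. By (4), chains ending in $J$ contribute at most $p\eta\,\Phi_{k-1}^J$ to $\Phi_k$. Summing over at most $B$ choices of $J$ gives

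$$\Phi_k\le\tfrac12\max_J\Phi_{k-1}^J.$$

Since $\Phi_0\le2^\beta$, induction on $k$ gives $\Phi_k\le2^{\beta-k}$ in all these configurations. The integer $\Phi_\ell$ is thus zero. One key matches all live intervals, so there is no chain of length $\ell$.

*Step 2: many live intervals force many cuts.* We claim that among any $\ell^a$ intervals live in configuration $r$, one had been cut at least $a$ times when processing of the last of them finished.

This is trivial for $a=0$. Given $\ell^{a+1}$ such intervals, split them into $\ell$ consecutive groups of size $\ell^a$. By induction, each group contains an interval cut at least $a$ times by the end of that group. Select one from each group.

Suppose none of the selected intervals has been cut $a+1$ times by the end of the last group. Then none was cut between the end of its own group and that time. The selected intervals form a chain of length $\ell$ at that time, contradicting Step 1. This proves the claim.

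A live interval has been cut at most $H$ times. Taking $a=H+1$ shows that fewer than $\ell^{H+1}=B$ intervals are live. □

**Memory.** By Lemma 2, at most $B(D+1)$ intervals are live at any moment. At most $D+1$ are open.

Each addition to $U_I$ lowers $\sum_{g\supseteq U_I}w_k^I(g)$ by more than $\eta\Phi_k^I$ for some $k<\ell$. Hence $|U_I|\le\ell/\eta=O(B\Lambda\beta^2)$.

A cut of $J$ sends a key to $I$ only after the child of $I$ containing $J$ has closed. The interval $J$ was live at that closing. Since $I$ has two children, its inbox has at most $2(H+1)B(D+1)$ keys.

Cells and residuals are represented implicitly by the snapshot, sample, inbox and at most $H+1$ cutting keys. Snapshots do not contain other snapshots. Using $H\le\log n\le\beta$, each interval costs $O(B^2\Lambda\beta^3+BD\beta^2)$ bits. The total is

$$O(B^3\Lambda\beta^3D^2)=O(\beta^62^{4\lambda}\log^2L).\qquad\square$$

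## C PROOF OF THEOREM 1 (LIFELONG CERTIFICATE)

**Reducing the seed.** There are at most $4^n$ task pairs. Draw $3600n$ independent seeds. For a fixed realizable pair, Hoeffding's inequality bounds the probability that fewer than a $0.65$ fraction succeed by $e^{-2n}$. Some multiset of seeds therefore has success rate at least $0.65$ on every pair.

From now on, $\omega$ is uniform on this multiset. Let $\Pi$ be the set of predictors the learner can output. Then $\log|\Pi|=O(m)$. Applying the learner to the tasks $(f,\varnothing)$ shows that each $f\in\mathcal F$ is served entirely by some member of $\Pi$.

**Panels.** A *panel* is a nonempty finite list of predictors. It *endorses* $(c,\mu)$ if more than half of its members serve $(c,\mu)$. Two majorities intersect, so

$$\text{a panel endorsing }(c,\mu)\text{ and }(c,\mu')\text{ forces }W_2(\mu,\mu')\le2\varepsilon. \tag{5}$$

**Anchors.** An *anchor* $R$ is a tuple of $1600m-1$ regimes. In set expressions, $R$ denotes the set of its entries. Let $R'$ be the set obtained by keeping each entry independently with probability $1/2$.

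Let $Q_R$ be the law of $(\omega,\sigma_1)$ when the first task is $R'$. Let $Q_R^z$ be its law when the first task is $R'\cup\{z\}$. Define

$$P(R)=\{z\in\mathcal Z:\mathrm{TV}(Q_R,Q_R^z)\le1/20\}.$$

**Lemma 3 (Anchor cover).** *Every $U\subseteq\mathcal Z$ is covered by at most $1+\log n$ sets $P(R)$ whose anchors have entries in $U$.*

*Proof.* Assume $U\ne\varnothing$. Fix a tuple of $1600m$ regimes. Keep its entries according to independent fair bits $\xi_i$, run the first update on the kept set, and put $Y=(\omega,\sigma_1)$. The seed is independent of the bits, so $\sum_iI(\xi_i;Y)\le m$.

Let $\delta_i$ be the total variation distance between the laws of $Y$ given $\xi_i=0$ and given $\xi_i=1$. Each is at distance $\delta_i/2$ from their average. Pinsker's inequality gives $I(\xi_i;Y)\ge\delta_i^2/2$, so at most $800m$ indices have $\delta_i>1/20$.

Now draw the tuple's entries independently and uniformly from $U$. By symmetry, the last entry belongs to $P(R)$ with probability at least $1/2$, where $R$ consists of the other entries. Some anchor therefore covers half of $U$. Repeat on the uncovered part. □

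**Lemma 4 (Protecting an anchor's region).** *If $R\cup U$ is realizable, there is a panel $\pi(R,U)$ of $\lceil50\ln(2n)\rceil$ members of $\Pi$ that endorses:*

- *every $z\in U$;*
- *every $z\in P(R)$ for which $R\cup U\cup\{z\}$ is realizable.*

*Proof.* Run the learner on $(R',U)$. Its predictor serves each $z\in U$ with probability at least $0.65$.

For $z$ of the second kind, the run on $(R'\cup\{z\},U)$ serves $z$ with probability at least $0.65$. Given $U$, the output depends only on $(\omega,\sigma_1)$. The run on $(R',U)$ therefore serves $z$ with probability at least $0.6$.

Take the stated number of independent runs on $(R',U)$. By Hoeffding's inequality, each required endorsement fails with probability at most $1/(2n)$. A union bound finishes the proof. □

**The lifelong learner.** Serialize the tasks into a stream of at most $nT$ regimes. The learner has three parts.

1. *Phases.* Maintain a set $\mathcal V\subseteq\Pi$, initially $\Pi$, and regard it as a panel. If it fails to endorse the incoming regime $z$, store $z$, remove the predictors that do not serve $z$, and begin a new phase with $z$.

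   Each such event removes at least half of $\mathcal V$, while a predictor serving all of $f$ remains. Thus there are $O(m)$ phases. The panel $\mathcal V_i$ of phase $i$ endorses every regime of that phase. The stored regimes determine all these panels.

2. *Covering a phase.* During each phase, run Theorem 4 on its regimes. A key is a list of at most $1+\log n$ anchors and names the union of their regions. Lemma 3 supplies $\gamma$. At the end of the phase, freeze all anchors in the output.

3. *Covering its future.* For each frozen anchor $R$ of phase $i$, run a separate copy of Theorem 4 on all later regimes. A key is now a panel of the size in Lemma 4 and names the regimes it endorses. Use $\gamma(U)=\pi(R,U)$.

The *committee* of $(i,R)$ consists of $\mathcal V_i$ and the panels currently output by its copy in part 3. The current phase has one committee, consisting of its own panel alone.

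To forecast at $c$, find the earliest phase having a committee whose panels all endorse a common pair $(c,y)$. Output such a law $y$. If there is none, output an arbitrary law.

**Accuracy.** Let $z=(c,\mu)$ have appeared in phase $i$.

First, some committee of phase $i$ endorses $z$ unanimously. This is immediate for the current phase. For a finished phase, $z\in P(R)$ for one of its anchors. Every panel $\pi(R,U)$ in that committee was built from observed regimes, so $R\cup U\cup\{z\}\subseteq f$. It endorses $z$ by Lemma 4, and $\mathcal V_i$ does too.

The forecast $y$ therefore comes from a committee of some phase $j\le i$. That committee contains a panel endorsing $z$. If $j=i$, this panel is $\mathcal V_i$. If $j<i$, it exists because part 3 covers every regime after phase $j$. By (5), $W_2(y,\mu)\le2\varepsilon$.

**Memory.** Both kinds of keys allow $\beta=O(m\log^2n)$. Since $\log n\le m\le n$, we have $\log\beta=O(\log m)$ and $\log m\le\sqrt{\log n\log m}$. Each copy of Theorem 4 therefore uses at most

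$$K=2^{O(\sqrt{\log n\log m})}\log^2T$$

bits. Each of the $O(m)$ phases freezes at most $K$ anchors, and each anchor has one copy. The total is $O(mK^2+m\log n)$, which gives (1). □

## D PROOF OF THEOREM 2 (MATCHING FAMILY)

**The family.** Let $\mathbb F$ be a prime field with $400T^2\le|\mathbb F|\le800T^2$. A *time* is a word $t\in\{0,\dots,b-1\}^h$, viewed as a leaf of a $b$-ary tree. We also read $t$ as a base-$b$ integer, and hence as an element of $\mathbb F$.

A condition is a tuple

$$c=(t,\ x_0,x_1,\dots,x_h,\ y_1,\dots,y_h)$$

with all $x_j,y_j\in\mathbb F$. There are $N=T|\mathbb F|^{2h+1}=b^{O(h^2)}$ conditions.

A parameter $\theta$ consists of a time $\tau$ and field elements $k_0$ and $k_{j,i}$, for $1\le j\le h$ and $0\le i<b$. It gives $c$ the label $1$ if $x_0=k_0$ and $t\ne\tau$. Otherwise it gives $c$ the label $0$ if all of the following hold:

- **(i)** Whenever $t_{<j}=\tau_{<j}$, we have $y_j=\sum_{i<t_j}k_{j,i}\,t^i$.
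- **(ii)** Whenever $t_{<j}=\tau_{<j}$ and $t_j<\tau_j$, we have $x_j\ne k_{j,t_j}$.
- **(iii)** If $t=\tau$ and $x_0=k_0$, then $x_j=k_{j,\tau_j}$ for all $j\ge1$.

Every remaining condition gets an *alarm* label. Choose a prime $q\in[N,2N]$ and assign distinct elements of $\mathbb F_q$ to the conditions. Regard the $hb+2$ entries of $\theta$ as the coefficients of a polynomial over $\mathbb F_q$. The alarm label is $2$ plus its value at $c$, represented in $\{0,\dots,q-1\}$. Thus $hb+2$ alarms at distinct conditions determine $\theta$.

Label $a$ stands for the translate by $a$ of a fixed law in $\mathcal P_2(\mathbb R)$. Distinct labels are at $W_2$ distance at least one. There are at most $N(2N+2)=b^{O(h^2)}$ regimes.

### D.1 Two tasks are cheap

Fix the first task. Call a time $\tau$ *suspect* if some parameter with time $\tau$ is consistent with the task, and the task contains a $0$-labeled condition with $t=\tau$ and with $x_0$ equal to that parameter's $k_0$. Call this condition a *witness*.

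**Lemma 5.** *There are at most $1+hb^2$ suspect times.*

*Proof.* Consider a node at depth $j-1$ and two of its children $i<i'$. Suppose child $i$ contains a suspect, with parameter $\theta$ and witness $u$. Suppose also that child $i'$ contains $b$ suspects, one of which has parameter $\theta'$.

The witnesses of these $b$ suspects have label $0$ under both $\theta$ and $\theta'$. By (i), the polynomials

$$\sum_{l<i'}k_{j,l}X^l\qquad\text{and}\qquad\sum_{l<i'}k'_{j,l}X^l$$

agree at $b$ distinct points. Their degrees are below $b$, so $k_{j,i}=k'_{j,i}$. But (iii) for $\theta$ gives $x_j(u)=k_{j,i}$, while (ii) for $\theta'$ gives $x_j(u)\ne k'_{j,i}$. This is a contradiction.

Follow the path to the earliest suspect. Every other suspect lies in one of at most $hb$ subtrees branching to its right. Each of these contains fewer than $b$ suspects. □

Throughout both tasks, the learner stores up to $hb+2$ distinct alarm regimes. If it reaches that number, it knows $\theta$. Otherwise it has stored every alarm and answers those conditions by lookup.

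It remains to handle labels $0$ and $1$. After the first task, store the set $\mathcal S$ of suspects. Also store $k_0$ if a label $1$ has revealed it. After the second task, there are three cases.

- If no label $1$ has appeared, predict $0$.
- If $k_0$ is known and the second task has a $0$-labeled condition with $x_0=k_0$, that condition reveals $\tau$. Predict $1$ exactly when $x_0=k_0$ and $t\ne\tau$.
- Otherwise, remove from $\mathcal S$ the times at which the second task has a label $1$. Predict $1$ exactly when $x_0=k_0$ and $t\notin\mathcal S$.

To check the last case, note that the time of a $1$-labeled condition in the first task is never suspect. So all labels $1$ are reproduced. A $0$-labeled condition with $x_0=k_0$ belongs to the first task and has the true time $\tau$. This time is suspect and is not removed. So all labels $0$ are reproduced too.

The memory is $O(hb\log N+hb^2\log T)=O(h^3b^2\log b)$.

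### D.2 Many tasks are expensive

Suppose a learner for $T+1$ tasks has error $\varepsilon<1/2$ and uses $M\le T/10-5$ bits.

**The null experiment.** Draw $k_0$ and an element $K_v$ for each non-root tree node $v$, independently and uniformly from $\mathbb F$. Define

$$y_j(t)=\sum_{i<t_j}K_{(t_{<j},i)}\,t^i,\qquad c_t=\big(t,\ k_0,K_{t_{\le1}},\dots,K_{t_{\le h}},\ y(t)\big).$$

For each time $t$ in increasing order, present a task of $10T$ conditions $(t,x,y(t))$, all labeled $0$. The vectors $x\in\mathbb F^{h+1}$ are independent and uniform.

Independently, draw a uniform time $\tau$ and a uniformly random subset $\Sigma$ of the other times. The last task presents $c_t$ with label $1$ for every $t\in\Sigma$.

**The planted experiment.** Proceed in the same way, but replace one uniformly chosen condition of task $\tau$ by $c_\tau$.

Let $\mathcal E$ be the event that the final predictor serves label $0$ at $c_\tau$ and label $1$ at every $c_t$ with $t\in\Sigma$.

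**Step 1 (planted success).** Consider the parameter with time $\tau$, element $k_0$, and $k_{j,i}=K_{(\tau_{<j},i)}$. It labels $c_\tau$ and the last task correctly. Every other presented condition satisfies (i). Such a condition can be mislabeled only if $x_0=k_0$, or if it violates (ii) at the single level where its time leaves the path to $\tau$.

The input is therefore realizable with probability at least $1-20T^2/|\mathbb F|\ge0.95$. Hence

$$\Pr_{\rm planted}(\mathcal E)\ge0.95\cdot\tfrac23>0.63.$$

Fix a seed for which this probability exceeds $0.63$.

**Step 2 (the plant is not noticed).** Condition on $\tau$, on the $K_v$ off the path to $\tau$, and on all vectors $x$ outside task $\tau$. For $t\le\tau$, the vector $y(t)$ uses only nodes whose leaves all precede $t$. It is thus fixed by the conditioning.

The state $\sigma$ after task $\tau$ is now a function of that task's vectors $X_1,\dots,X_{10T}$. These are independent and uniform in both experiments. Put

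$$Y=(k_0,K_{\tau_{\le1}},\dots,K_{\tau_{\le h}}).$$

In the null experiment, $Y$ is uniform and independent of $\sigma$. In the planted experiment, $Y=X_J$ for a uniform index $J$. By convexity of KL divergence and superadditivity, the divergence of the planted law of $(\sigma,Y)$ from its null law is at most

$$\frac1{10T}\sum_iI(X_i;\sigma)\le\frac M{10T}\le\frac1{100}.$$

The rest of the experiment, including $\mathcal E$, is generated from $(\sigma,Y)$ in the same way in both cases. Pinsker's inequality gives

$$\Pr_{\rm null}(\mathcal E)>0.63-\sqrt{1/200}>0.55. \tag{6}$$

**Step 3 (null failure).** In the null experiment, condition on $k_0$, all $K_v$, and the first $T$ tasks. This does not change the law of $(\tau,\Sigma)$, and the final state becomes a function of $\Sigma$.

For each possible final state, let $O$ be the set of times $t$ at which its predictor serves label $0$ at $c_t$. Since $\varepsilon<1/2$, the event $\mathcal E$ requires $\tau\in O$ and $\Sigma\cap O=\varnothing$.

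The probability that some state has $|O|\ge T/10$ and $\Sigma\cap O=\varnothing$ is at most $2^M2^{1-T/10}\le1/16$.

Each admissible pair $(\tau,\Sigma)$ has probability $2^{1-T}/T$. So the probability that the actual final state has $|O|<T/10$ and $\tau\in O$ is at most

$$2^T\cdot\frac T{10}\cdot\frac{2^{1-T}}T=\frac15.$$

Thus $\Pr_{\rm null}(\mathcal E)<0.27$, contradicting (6).

**Choice of parameters.** For (2), take $b=\lfloor m^{1/4}\rfloor$ and $h=\lfloor c_0\sqrt{\log n/\log m}\rfloor$. A small absolute constant $c_0$ keeps both the number of regimes and $T+1$ at most $n$. If $m\le n^c$ with $c\le c_0^2$, then $h\ge1$.

If $m\ge(\log n)^6$, then $h^3\le m^{1/4}$. The two-task memory is then $O(m^{3/4}\log m)$, which is at most $m$ for large $n$. Finally, $T=2^{\Omega(\sqrt{\log n\log m})}$. Decreasing $c$ if necessary proves (2). □

## E PROOF OF THEOREM 3 (COVERING CHARACTERIZATION)

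**From patches to a learner.** Let $s=\kappa(\mathcal F)$. After the first task, store the index of a patch $(R,P)$ covering it.

Say that $G$ *refutes* $z$ if $R\cup G\cup\{z\}$ is not realizable. Let $E$ be the set of regimes in the second task having a rival in $P$. Each has exactly one, since $P$ is realizable. We find a small $G\subseteq E$ refuting all these rivals.

In any $E'\subseteq E$, the elements $w$ whose rivals are not refuted by $E'\setminus\{w\}$ form a star. There are at most $s$ of them. If $|E|>2s$, choose a uniform $2s$-subset of $E$ and a further uniform element. By symmetry, the subset fails to refute that element's rival with probability at most $s/(2s+1)<1/2$. The subset also refutes the rivals of its own members.

Some $2s$-subset therefore handles at least half of $E$. Repeat on the remainder, taking all of it once its size is at most $2s$. The union $G$ has size $O(s\log n)$.

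The final state holds $G$, the index of $(R,P)$, and the index of a patch $(R_2,P_2)$ covering the second task. At condition $c$, use the law in $P$ if there is one and $G$ does not refute it. Otherwise use the law in $P_2$, if there is one.

Regimes of the first task lie in $P$ and are never refuted. Regimes of the second task lie in $P_2$, and their rivals in $P$ are refuted. Recall is exact, with $O(s\log^2n)$ bits.

**From a learner to patches.** Put $m=M_2(\mathcal F,0)+\lceil\log n\rceil$. Apply the seed reduction and Lemmas 3 and 4 with $\varepsilon=0$; none of them needs $m\le n$. Every $f\in\mathcal F$ belongs to $\Pi$, so $\log|\mathcal F|=O(m)$.

For $S\subseteq f$, take anchors $R_1,\dots,R_r$ from Lemma 3, where $r\le1+\log n$. Then

$$R=\bigcup_iR_i,\qquad P=f\cap\bigcup_iP(R_i)$$

form a patch covering $S$. There are $2^{O(m\log^2n)}$ patches of this form.

Let $\Sigma$ be a nonempty star against this patch. Some $P(R_i)$ contains the rivals of a subset $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\ge|\Sigma|/r$. For each $U\subseteq\Sigma'$, Lemma 4 shows that $\pi(R_i,U)$ endorses every member of $U$ and the rival of every member of $\Sigma'\setminus U$.

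At $\varepsilon=0$, no panel endorses two rivals. These $2^{|\Sigma'|}$ panels are therefore distinct. There are only $|\Pi|^{O(\log n)}$ panels of this size, so $|\Sigma'|=O(m\log n)$ and $|\Sigma|=O(m\log^2n)$. Hence $\kappa(\mathcal F)=O(m\log^2n)$. □
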